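# On the sharp convergence rate of over-relaxed proximal point algorithm frameworks with variable kernels and errors for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the over-relaxed $(A,\eta,m)$-proximal point algorithm when $\eta(x,y)=x-y$ and the operator is the subdifferential of a proper, lower semicontinuous convex function with a minimizer in a Hilbert space. The kernel $A$ is $r$-strongly monotone and $s$-Lipschitz continuous with $r<s$. It need not be a gradient, and it may change arbitrarily from step to step.

For a constant proximal parameter, a constant relaxation $1\le\alpha<1+r/s$ and errors of order $1/n$, the objective gap at the proximal points is $O(n^{-r/s})$. The same rate holds for the exact algorithm with $0<\alpha\le1$, started at a point of finite value. No boundedness or error bound is assumed.

In infinite dimensions the exponent $r/s$ is optimal when the kernel may vary. For a fixed linear kernel it cannot be improved by more than a factor $\sqrt2$, and the iterates can be unbounded whenever $r<s$. The same theorems give the exact worst-case exponent $2\sqrt{rs}/(r+s)$ for arbitrary variable metrics between $rI$ and $sI$, and $\sqrt{1-\delta^2}$ for the classical proximal point algorithm with constant relative residual $\delta<1$.

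**MSC:** 47H05; 49J40; 90C25

**Keywords:** $(A,\eta,m)$-monotonicity; over-relaxed proximal point algorithm with errors; variable metric; convex minimization; sharp convergence rate

## 1 Introduction

In 2013, Lan [1] re-examined the hybrid proximal point algorithm of Verma [2] for the inclusion

$$0\in M(x),\tag{1.1}$$

where $M:\mathcal H\to2^{\mathcal H}$ and $\mathcal H$ is a real Hilbert space. Without errors, the algorithm is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(A+\rho_nM)^{-1}(Ax_n),\tag{1.2}$$

where $A$ is $r$-strongly monotone and $s$-Lipschitz continuous. Lan observed that necessarily $r\le s$, so that the convergence factor claimed in [2] is not less than one. He then stated linear rates for an over-relaxed version with errors, under an additional inequality of cocoercivity type. This leaves open how the ratio $r/s$ governs convergence when no such hypothesis is made. We address the question for the convex form of the model problem of [1].

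**Example 1.1** Let $V:\mathcal H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. The solutions of (1.1) with $M=\partial V$ are the minimizers of $V$. Convex constraints are included through indicator functions.

For this problem with $\alpha_n=1$, the rate $V(x_n)-\min V=O(1/n)$ is known when $A=I$ (Güler [3]) and when $A$ is a fixed gradient (Chen and Teboulle [4]). Variable metric proximal methods were studied in [5]. Their Fejér-type analysis [6], and the resulting rates [7], use a summability condition on the changes of the metric. Constant relative errors [8] and general monotone kernels [9–11] have been handled by adding a correction step, which changes the algorithm. Sharp linear rates for $A=I$ require regularity of $M^{-1}$ at zero [12]. We know of no earlier sharp rate for the uncorrected method without such assumptions.

In this paper we show that the ratio singled out in [1] is the *exponent* of convergence. The same analysis treats three settings.

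| Case | Proximal step | Exponent $\kappa$ |
|---|---|---|
| I | arbitrary $r$-strongly monotone, $s$-Lipschitz kernels $A_n$ | $r/s$ |
| II | arbitrary self-adjoint metrics $rI\le A_n\le sI$ | $2\sqrt{rs}/(r+s)$ |
| III | $A=I$, with relative residual at most $\delta<1$ | $\sqrt{1-\delta^2}$ |

Suppose $V$ has a minimizer and the parameters are constant. Then the objective gap is $O(n^{-\kappa})$ and the proximal points grow at most like $n^{(1-\kappa)/2}$. Theorem 4.1 proves this for $0<\alpha\le1$, with no further errors and $V(x_0)<\infty$. Theorem 4.2 proves it for $1\le\alpha<1+\kappa$, with decaying errors. Theorem 5.1 shows that both exponents are optimal in infinite dimensions. Thus relaxation in this range does not change the exponent. For one fixed kernel in Case I, Theorem 5.2 places the worst-case exponent between $r/s$ and $\sqrt2\,r/\sqrt{r^2+s^2}<1$. We do not determine it exactly.

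Several ideas are borrowed. Trading the growth of the iterates against the decay of the objective is familiar from greedy approximation [13, 14]. The over-relaxed proof uses aggregated cutting planes [15] in the manner of a Zames–Falb multiplier [16, 17]. The examples are completed by convex interpolation, as in [18].

## 2 Preliminaries

Throughout, $V$ is as in Example 1.1, $x^*$ is a minimizer of $V$, and $V^*=V(x^*)$. We fix $0<r<s$ and $0<\delta<1$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

**Definition 2.1** An operator $A:\mathcal H\to\mathcal H$ is an *$(r,s)$-kernel* if, for all $x,y\in\mathcal H$,

$$\langle Ax-Ay,x-y\rangle\ge r\|x-y\|^2,\qquad\|Ax-Ay\|\le s\|x-y\|.$$

**Lemma 2.1** ([9, Proposition 3.9]) *If $A$ is an $(r,s)$-kernel and $\rho>0$, then $(A+\rho\,\partial V)^{-1}$ is single-valued and everywhere defined.*

Indeed, $A+\rho\,\partial V$ is maximal monotone and strongly monotone. In the terminology of [1], $\partial V$ is therefore $(A,\eta,m)$-monotone for $\eta(x,y)=x-y$ and every $m>0$.

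**Definition 2.2** For $0<\kappa<1$ and $\sigma>0$, let $S(\kappa,\sigma)$ be the set of pairs $(v,u)\in\mathcal H\times\mathcal H$ with

$$\langle u,v\rangle\ge\frac\kappa2\left(\sigma^{-1}\|u\|^2+\sigma\|v\|^2\right).\tag{2.1}$$

**Lemma 2.2** *Let $v=x-p$. Then $(v,u)\in S(\kappa,\sigma)$ in each of the following cases.*

- **I.** *$u=Ax-Ap$ for an $(r,s)$-kernel $A$, with $\kappa=r/s$ and $\sigma=s$.*
- **II.** *$u=Av$ for a self-adjoint linear $A$ with $rI\le A\le sI$, with $\kappa=2\sqrt{rs}/(r+s)$ and $\sigma=\sqrt{rs}$.*
- **III.** *$\|u-v\|\le\delta\|v\|$, with $\kappa=\sigma=\sqrt{1-\delta^2}$.*

*Conversely, in each case every pair in $S(\kappa,\sigma)$ with $\|u\|=\sigma\|v\|$ arises in this way, and $A$ can be taken linear.*

*Proof* In Case I, the right side of (2.1) is at most $r\|v\|^2\le\langle u,v\rangle$. Conversely, if $\|u\|=s\|v\|\ne0$, then (2.1) says that the angle between $u$ and $v$ is at most $\arccos\kappa$. Take $A=sR$, where $R$ rotates $v$ to $u/s$ in their plane and fixes its orthogonal complement. If $u=sv$, take $R=I$.

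In Case II, (2.1) is equivalent to $\|u-\frac{r+s}2v\|\le\frac{s-r}2\|v\|$, which follows from the bounds on $A$. Conversely, take $A=\frac{r+s}2I+tR$ with a suitable $t\in[0,\frac{s-r}2]$. Here $R$ is the identity or a hyperplane reflection, chosen to carry $v$ to the direction of $u-\frac{r+s}2v$.

In Case III, the condition is equivalent to (2.1) by squaring. ∎

## 3 Remarks and algorithm frameworks

**Remark 3.1** Consider (1.2) with $M=\partial V$, $\alpha_n=1$ and constant $\rho_n$. The subgradient inequality gives, for some $c>0$,

$$V(x_n)-V(x_{n+1})\ge c\,\frac{(V(x_{n+1})-V^*)^2}{\|x_{n+1}-x^*\|^2}.$$

If the iterates are bounded, the usual rate $O(1/n)$ follows. For $A=I$, boundedness comes from Fejér monotonicity. For a general kernel it fails (Theorem 5.2), so the growth of $\|x_n-x^*\|$ and the decay of $V(x_n)$ must be estimated together.

The following framework contains all three cases of Lemma 2.2.

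**Algorithm 3.1**

*Step 1.* Fix $0<\kappa<1$, $\sigma>0$ and $x_0\in\mathcal H$.

*Step 2.* Select $\alpha_n>0$, $\rho_n>0$ and $\delta_n\in[0,1)$.

*Step 3.* Find $p_n$ and $u_n$ with

$$u_n\in\rho_n\partial V(p_n),\qquad(x_n-p_n,u_n)\in S(\kappa,\sigma).\tag{3.1}$$

*Step 4.* Take any $y_n$ with $\|y_n-p_n\|\le\delta_n\|y_n-x_n\|$, and put

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n+e_n,\tag{3.2}$$

where $e_n\in\mathcal H$ is an error. Increase $n$ by one and go to Step 2.

We call a run *exact* if $\delta_n=0$ and $e_n=0$ for all $n$.

**Remark 3.2** In Cases I and II, Step 3 is carried out by

$$p_n=(A_n+\rho_n\partial V)^{-1}(A_nx_n),\qquad u_n=A_nx_n-A_np_n.$$

No relation between $A_n$ and $A_{n+1}$ is required. With $A_n\equiv A$, we recover Algorithm 3.2 of [1] for $M=\partial V$. Case III is Rockafellar's relative residual test [19], with a constant tolerance in place of a summable one.

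## 4 Convergence analysis

We begin with relaxation parameters at most one, for which the estimate is explicit.

**Theorem 4.1** *Consider an exact run of Algorithm 3.1 with $0<\alpha_n\le1$ and $V(x_0)<\infty$. Let $t_0>0$ and $t_{n+1}=t_n+\alpha_n\rho_n$. Suppose that, for each $n$, either $\alpha_n=1$ or $\rho_n\le t_n$. Then*

$$t_n^\kappa\,(V(x_n)-V^*)+\frac{\kappa\sigma}2\,t_n^{\kappa-1}\|x_n-x^*\|^2\tag{4.1}$$

*is nonincreasing, and $V(p_n)\le V(x_n)$. In particular, for constant parameters, $V(x_n)-V^*=O(n^{-\kappa})$ and $\|x_n-x^*\|=O(n^{(1-\kappa)/2})$.*

*Proof* We may assume $x^*=0$ and $V^*=0$. Fix $n$ with $V(x_n)<\infty$, and write $\rho=\rho_n$, $p=p_n$, $w=u_n/\rho$ and $d=(x_n-p)/\rho$. By (2.1),

$$\|w-\sigma d\|^2\le\frac{2\sigma(1-\kappa)}\kappa\langle w,d\rangle.\tag{4.2}$$

Since $w\in\partial V(p)$, we have $V(x_n)\ge V(p)+\rho\langle w,d\rangle\ge V(p)$. Let $\Gamma=V(x_n)-V(p)-\rho\langle w,d\rangle$ if $\alpha_n<1$, and $\Gamma=0$ if $\alpha_n=1$. For $t\in[t_n,t_{n+1}]$ put $\lambda=(t-t_n)/\rho$ and

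$$x(t)=p+(1-\lambda)\rho d,\qquad E(t)=V(p)+(1-\lambda)\bigl(\rho\langle w,d\rangle+\Gamma\bigr).$$

The path $x(t)$ joins $x_n$ to $x_{n+1}$. We have $E(t_n)\le V(x_n)$, and $E(t_{n+1})\ge V(x_{n+1})$ by convexity. Since $V(p)\le\langle w,p\rangle$, we also have $E(t)\le\langle w,x(t)\rangle+\Gamma$.

Set $\Phi(t)=t^\kappa E(t)+\frac{\kappa\sigma}2t^{\kappa-1}\|x(t)\|^2$. Differentiation gives

$$t^{-\kappa}\Phi'(t)\le\Bigl(\frac\kappa t-\frac1\rho\Bigr)\Gamma+\frac\kappa t\langle w-\sigma d,x(t)\rangle-\langle w,d\rangle-\frac{\kappa(1-\kappa)\sigma}{2t^2}\|x(t)\|^2.$$

The first term is nonpositive by hypothesis. By Young's inequality and (4.2),

$$\frac\kappa t\langle w-\sigma d,x(t)\rangle\le\langle w,d\rangle+\frac{\kappa(1-\kappa)\sigma}{2t^2}\|x(t)\|^2.$$

Hence $\Phi'\le0$, and the assertion follows by induction. For constant parameters, take $t_0=\rho$. ∎

When $\alpha_n>1$, the point $x_{n+1}$ may leave the domain of $V$, and $V(p_n)$ need not decrease. Nevertheless, the exponent is the same.

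**Theorem 4.2** *Consider Algorithm 3.1 with*

$$\alpha_n\to\alpha\in[1,1+\kappa),\qquad\rho_n\to\rho\in(0,\infty),\qquad\delta_n\to0,$$

*and suppose that $\sum_n n^{\kappa+\nu}\|e_n\|^2<\infty$ for some $\nu>0$. Put $\pi_n=|\alpha_n-\alpha|+|\rho_n-\rho|+\delta_n$. Then there is a constant $C$ such that, for all $n\ge1$,*

$$n^\kappa\,(V(p_n)-V^*)+n^{\kappa-1}\|p_n-x^*\|^2\le C\exp\Bigl(C\sum_{j=1}^n\frac{\pi_j}j\Bigr).\tag{4.3}$$

*Thus $V(p_n)-V^*\le n^{-\kappa+o(1)}$. If $\sum_j\pi_j/j<\infty$, then*

$$V(p_n)-V^*=O(n^{-\kappa}),\qquad\|p_n-x^*\|=O(n^{(1-\kappa)/2}).$$

*Proof* Assume $x^*=0$, $V^*=0$ and $\nu\le1/2$. All estimates are for large $n$, and $C$ denotes constants independent of $n$. Set $f=\rho V/\sigma$ and

$$f_n=f(p_n),\qquad v_n=x_n-p_n,\qquad w_n=\frac{\rho u_n}{\sigma\rho_n}\in\partial f(p_n),\qquad N_n=\tfrac12(\|w_n\|^2+\|v_n\|^2).$$

Let $\beta=\alpha-1\in[0,\kappa)$. By (3.1),

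$$\langle w_n,v_n\rangle\ge(\kappa-C\pi_n)N_n.\tag{4.4}$$

Since $\|y_n-p_n\|\le\delta_n(1-\delta_n)^{-1}\|v_n\|$, equation (3.2) takes the form

$$x_{n+1}=x_n-\alpha v_n+\xi_n,\qquad\|\xi_n\|\le C\pi_n\|v_n\|+\|e_n\|.$$

Consequently,

$$d_n:=p_{n-1}-p_n=v_n+\beta v_{n-1}-\xi_{n-1}.\tag{4.5}$$

*Step 1: an averaged cutting plane.* Let $\Lambda_n=\sqrt n$ and $\ell_n(x)=f_n+\langle w_n,x-p_n\rangle$. Define affine functions by

$$L_0=0,\qquad(1+\Lambda_n)L_n=\Lambda_nL_{n-1}+\ell_n.$$

Each $L_n$ is a minorant of $f$. Let $h_n$ be its gradient and $\Gamma_n=f_n-L_n(p_n)\ge0$. Taking gradients in the recursion, and evaluating it at $p_n$, we obtain

$$\Lambda_n(h_n-h_{n-1})=w_n-h_n,\qquad L_{n-1}(p_{n-1})-L_n(p_n)=\langle h_{n-1},d_n\rangle-\frac{\Gamma_n}{\Lambda_n}.\tag{4.6}$$

The reflected vector $g_n=2h_n-w_n$ satisfies

$$\|w_n\|^2-\|g_n\|^2=4\Lambda_n\langle h_n,h_n-h_{n-1}\rangle\ge2\Lambda_n\bigl(\|h_n\|^2-\|h_{n-1}\|^2\bigr).\tag{4.7}$$

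To keep track of the terms, put

$$D_n=(\kappa-\beta)N_n+\tfrac\beta2\|g_n-v_{n-1}\|^2,\qquad Q_n=\|w_n\|^2+\|v_n\|^2+\|v_{n-1}\|^2+\beta\|h_n\|^2,$$

$$\varepsilon_n=n^{-\nu}+\pi_n+\pi_{n-1},\qquad\mathcal E_n=\varepsilon_nQ_n+\varepsilon_n^{-1}\|e_{n-1}\|^2.$$

Since $\beta<\kappa$ and $2h_n=(g_n-v_{n-1})+v_{n-1}+w_n$, we have $Q_n\le C(D_n+D_{n-1})$. Hence, for some constant $C_1$,

$$\mathcal E_n\le C_1\varepsilon_n(D_n+D_{n-1})+n^\nu\|e_{n-1}\|^2.\tag{4.8}$$

We shall use the following elementary bounds:

$$\|e_{n-1}\|\sqrt{Q_n}\le\mathcal E_n,\qquad\Lambda_n-\Lambda_{n-1}\le n^{-1/2}\le\varepsilon_n,\qquad\|h_n-h_{n-1}\|\le\varepsilon_n(\|w_n\|+\|h_n\|).$$

If $\beta=0$, all terms involving $h_n$ or $\Gamma_n$ below have coefficient zero.

*Step 2: descent.* Let $c=2\beta/\alpha\in[0,1)$ and

$$G_n=f_n-cL_n(p_n)=(1-c)f_n+c\Gamma_n.$$

The inequality $f_{n-1}-f_n\ge\langle w_n,d_n\rangle$ and (4.6) give

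$$G_{n-1}-G_n\ge\langle w_n-ch_{n-1},d_n\rangle+c\Gamma_n/\Lambda_n.$$

Insert (4.5), and use $c\alpha=2\beta$ together with the identity

$$\langle h_{n-1},v_n+\beta v_{n-1}\rangle=\langle h_n,v_n\rangle-\langle h_{n-1},v_{n-1}\rangle+\alpha\langle h_n,v_{n-1}\rangle+\langle h_{n-1}-h_n,v_n+\alpha v_{n-1}\rangle.$$

This yields

$$G_{n-1}-G_n\ge\langle w_n,v_n\rangle-\beta\langle g_n,v_{n-1}\rangle-c\langle h_n,v_n\rangle+c\langle h_{n-1},v_{n-1}\rangle+\frac{c\Gamma_n}{\Lambda_n}-C\mathcal E_n.$$

By (4.7),

$$-\beta\langle g_n,v_{n-1}\rangle\ge\tfrac\beta2\bigl(\|g_n-v_{n-1}\|^2-\|w_n\|^2-\|v_{n-1}\|^2\bigr)+\beta\Lambda_n\|h_n\|^2-\beta\Lambda_{n-1}\|h_{n-1}\|^2-C\mathcal E_n.$$

Define

$$F_n=G_n-c\langle h_n,v_n\rangle+\tfrac\beta2\|v_n\|^2+\beta\Lambda_n\|h_n\|^2.$$

The last two estimates and (4.4) imply

$$F_{n-1}-F_n\ge D_n+c\Gamma_n/\Lambda_n-C\mathcal E_n.\tag{4.9}$$

Moreover, $c|\langle h_n,v_n\rangle|\le\frac\beta4\|v_n\|^2+4\beta\|h_n\|^2$. Thus, for $\Lambda_n\ge8$,

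$$(1-c)f_n+\tfrac\beta4\|v_n\|^2+\tfrac\beta2\Lambda_n\|h_n\|^2\le F_n\le(1-c)f_n+c\Gamma_n+C\Lambda_nQ_n.\tag{4.10}$$

*Step 3: growth of the iterates.* Put

$$b=\frac{\kappa(1-\beta)}{\alpha^2},\qquad\theta=\frac{\kappa-\beta}{\kappa(1-\beta)}\in(0,1],\qquad\text{so that}\quad1-\theta=\frac{\beta(1-\kappa)}{\kappa(1-\beta)}.$$

Let $q_n=\theta(w_n-v_n)+(1-\theta)(g_n-v_{n-1})$. By (4.4), $\|w_n-v_n\|^2\le2(1-\kappa)N_n+C\mathcal E_n$. Convexity of the squared norm then gives

$$\frac{b\alpha^2}{2(1-\kappa)}\|q_n\|^2\le D_n+C\mathcal E_n.\tag{4.11}$$

We measure distance with the shifted point

$$z_n=x_n-\alpha\theta v_n-2\alpha(1-\theta)\Lambda_nh_n.$$

By the first identity in (4.6),

$$z_n-z_{n-1}=\alpha(q_n-w_n)+\zeta_n,\qquad\zeta_n=\xi_{n-1}-2\alpha(1-\theta)(\Lambda_n-\Lambda_{n-1})h_{n-1},$$

and $\varepsilon_n^{-1}\|\zeta_n\|^2\le C\mathcal E_n$. Since $\langle w_n,p_n\rangle\ge f_n$, we have $\langle w_n,z_n\rangle\ge f_n-C\Lambda_nQ_n$. It follows that

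$$\tfrac12\|z_n\|^2-\tfrac12\|z_{n-1}\|^2\le\langle z_n-z_{n-1},z_n\rangle\le(\alpha\|q_n\|+\|\zeta_n\|)\|z_n\|-\alpha f_n+C\Lambda_nQ_n.\tag{4.12}$$

*Step 4: summation.* Let $a_n=\prod_{j=1}^n(1+\kappa/j)\asymp n^\kappa$ and

$$\Phi_n=a_n\Bigl(F_n+\frac b{2(n+1)}\|z_n\|^2\Bigr).$$

A direct calculation gives

$$\frac{\Phi_n-\Phi_{n-1}}{a_{n-1}}=F_n-F_{n-1}+\frac\kappa nF_n+\frac b{2n}\bigl(\|z_n\|^2-\|z_{n-1}\|^2\bigr)-\frac{b(1-\kappa)}{2n(n+1)}\|z_n\|^2.$$

Apply (4.9), (4.10) and (4.12). The terms in $f_n$ cancel because $b\alpha=\kappa(1-c)$. The coefficient of $\Gamma_n$ is nonpositive, and $\Lambda_nQ_n/n\le\mathcal E_n$. Therefore

$$\frac{\Phi_n-\Phi_{n-1}}{a_{n-1}}\le-D_n+C\mathcal E_n+\frac bn(\alpha\|q_n\|+\|\zeta_n\|)\|z_n\|-\frac{b(1-\kappa)}{2n(n+1)}\|z_n\|^2.$$

For any $\tau\in[\varepsilon_n,1/2]$, Young's inequality and (4.11) give

$$\frac{b\alpha}n\|q_n\|\|z_n\|\le(1-\tau)D_n+C\mathcal E_n+\frac{b(1-\kappa)}{2(1-\tau)n^2}\|z_n\|^2,$$

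$$\frac bn\|\zeta_n\|\|z_n\|\le C\mathcal E_n+\frac{C\tau}{n^2}\|z_n\|^2.$$

We have $\tau\ge1/n$, and $a_{n-1}\|z_n\|^2/n\le C\Phi_n$ because $F_n\ge0$. Hence

$$\Phi_n-\Phi_{n-1}\le a_{n-1}(-\tau D_n+C_2\mathcal E_n)+\frac{C\tau}n\Phi_n,\tag{4.13}$$

with constants independent of $\tau$.

Choose $\tau=\tau_n=(1+2C_1C_2)(\varepsilon_n+\varepsilon_{n+1})$, which tends to zero. Sum (4.13) over $n_0<n\le N$, with $n_0$ large. By (4.8) and $a_n\le2a_{n-1}$, every $D_n$ with $n>n_0$ has a nonpositive coefficient. The terms in $e_n$ have a finite sum by hypothesis. Thus

$$\Phi_N\le C+C\sum_{n_0<n\le N}\frac{\tau_n}n\Phi_n.$$

For $n_0$ large, the term with $n=N$ can be absorbed on the left. The discrete Gronwall inequality now gives

$$\Phi_N\le C\exp\Bigl(C\sum_{j=1}^N\frac{\pi_j}j\Bigr).$$

Finally, (4.10) gives $f_n\le CF_n$ and $\|p_n-z_n\|^2\le C\Lambda_nF_n$; note that $z_n=p_n$ when $\beta=0$. This proves (4.3). ∎

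**Remark 4.1** With constant $\alpha_n$ and $\rho_n$, the rate $O(n^{-\kappa})$ holds for summable $\delta_n$, as in [1], and for the choice $\delta_n=1/n$ of [2]. Since $\kappa<1$, errors with $\|e_n\|=O(1/n)$ are admissible, although they need not be summable.

Summability of $\|e_n\|$ alone gives no polynomial rate. For example, take $V(x)=x^2/2$ on $\mathbb R$, $A=I$, $\alpha_n=\rho_n=1$, $\delta_n=0$ and $x_0=0$. Let $e_n=j^{-2}$ for $n=2^j$, $j\ge1$, and $e_n=0$ otherwise. Then $V(p_{2^j+1})\ge j^{-4}/8$.

## 5 Sharpness of the convergence rate

Our examples follow a spiral that moves away from a minimizer while the objective decreases. The next lemma turns one scalar inequality into a convex function and an exact orbit.

Let $\mu$ be a probability measure on $\mathbb R$ with finite moments of all orders. Regard $\mathcal H_\mu=L^2(\mu;\mathbb C)$ as a real Hilbert space, with $\langle x,y\rangle=\operatorname{Re}\int x\bar y\,d\mu$. A bounded measurable function $B$ acts on $\mathcal H_\mu$ by multiplication.

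**Lemma 5.1** *Let $K>0$ and $\lambda(\omega)=K+i\omega$. Suppose that*

$$\psi(t):=-\operatorname{Re}\int B\lambda\,e^{\bar\lambda t}\,d\mu$$

*satisfies*

$$\psi(0)>0,\qquad\psi(t)\le\psi(0)e^{-t}\quad(t\in\mathbb R).\tag{5.1}$$

*Let $1/(1+2K)<\gamma<1$ and $\alpha>0$. Then there are a Lipschitz convex function $V\ge0$ on $\mathcal H_\mu$ with $V(0)=0$, and sequences $x_n$ and $p_n$, such that, with $v_n=x_n-p_n$,*

$$Bv_n\in\partial V(p_n),\qquad x_{n+1}=x_n-\alpha v_n,\qquad V(p_n)\asymp n^{-\gamma},\qquad\|x_n\|\asymp\|p_n\|\asymp n^{(1-\gamma)/2}.$$

*Moreover,*

$$\frac{\langle Bv_n,v_n\rangle}{\|v_n\|^2}\longrightarrow\frac{\int|\lambda|^2\operatorname{Re}B\,d\mu}{\int|\lambda|^2\,d\mu}.\tag{5.2}$$

*Proof* Put $k=(1-\gamma)/2$ and $q=k/K$. The assumption on $\gamma$ says that $0<q<\gamma$. For $t>0$ define

$$X(t)=t^{q\lambda}\in\mathcal H_\mu,\qquad Y(t)=-\alpha^{-1}BX'(t).$$

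These curves are smooth, with $\|X(t)\|=t^k$ and $\|X^{(j)}(t)\|=O(t^{k-j})$. Also,

$$\langle Y(t),X(\tau)\rangle=t^{-\gamma}\phi(\tau/t),\qquad\phi(y)=\frac q\alpha\psi(q\log y).\tag{5.3}$$

Let $c_0=\phi(1)>0$. By (5.1), $\phi(y)\le c_0y^{-q}$, with equality at $y=1$. Hence

$$\phi'(1)=-qc_0,\qquad\phi''(1)\le q(q+1)c_0.\tag{5.4}$$

Now set

$$P(t)=X(t)+\frac{X(t+1)-X(t)}\alpha,\qquad W(t)=B(X(t)-P(t))=\int_t^{t+1}Y(t')\,dt'.$$

For $j=0,1$ and $t\ge1$,

$$\|P^{(j)}(t)-X^{(j)}(t)\|=O(t^{k-1-j}),\qquad\|W^{(j)}(t)-Y^{(j)}(t)\|=O(t^{k-2-j}).\tag{5.5}$$

Define $E(t)=-\int_t^\infty\langle W(t'),P'(t')\rangle\,dt'$. From (5.3)–(5.5),

$$E(t)=\frac q\gamma c_0t^{-\gamma}\bigl(1+O(1/t)\bigr),\qquad\langle W(t),P(t)\rangle=c_0t^{-\gamma}\bigl(1+O(1/t)\bigr).\tag{5.6}$$

We claim that, for a sufficiently large integer $n_0$,

$$\Psi(t,\tau):=E(\tau)-E(t)-\langle W(t),P(\tau)-P(t)\rangle\ge0\qquad(t,\tau\ge n_0).\tag{5.7}$$

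First consider $\tau/t$ near one. We have

$$\Psi(t,\tau)=\int_t^\tau\!\!\int_t^{\tau'}\langle W'(t'),P'(\tau')\rangle\,dt'\,d\tau'.$$

For $y=\tau'/t'\in[1/2,2]$, formulas (5.3) and (5.5) give

$$\langle W'(t'),P'(\tau')\rangle=(t')^{-\gamma-2}\bigl[-(\gamma+1)\phi'(y)-y\phi''(y)+O(1/t')\bigr].$$

By (5.4), $-(\gamma+1)\phi'(1)-\phi''(1)\ge q(\gamma-q)c_0>0$. Thus there is $y_0>1$ such that (5.7) holds for $\tau/t\in[1/y_0,y_0]$, once $n_0$ is large.

Next let $y=\tau/t$ be arbitrary, with $t,\tau\ge n_0$. Since $q<\gamma$,

$$\langle W(t),X(\tau)\rangle\le c_0\tau^{-q}\int_t^{t+1}(t')^{q-\gamma}\,dt'\le c_0t^{-\gamma}y^{-q}.$$

Furthermore,

$$|\langle W(t),P(\tau)-X(\tau)\rangle|\le C(t\tau)^{k-1}\le\frac C{n_0}t^{-\gamma}y^{-\gamma/2},$$

where $C$ is independent of $n_0$. Together with (5.6), these bounds give

$$\frac{t^\gamma}{c_0}\Psi(t,\tau)\ge\chi(y)-\frac C{n_0}(1+y^{-\gamma}),\qquad\chi(y)=\frac q\gamma(y^{-\gamma}-1)+1-y^{-q}.$$

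Strict concavity of $z\mapsto z^{q/\gamma}$ shows that $\chi(y)>0$ for $y\ne1$. The quotient $\chi(y)/(1+y^{-\gamma})$ has positive limits at $0$ and at $\infty$. It therefore has a positive lower bound outside $(1/y_0,y_0)$. Increasing $n_0$ proves (5.7).

By (5.6), we may also assume that $0<E(t)\le\langle W(t),P(t)\rangle$ for $t\ge n_0$. Define

$$V(x)=\max\Bigl\{0,\ \sup_{n\ge n_0}\bigl[E(n)+\langle W(n),x-P(n)\rangle\bigr]\Bigr\}.$$

The affine functions here have bounded slopes and are nonpositive at $0$. Hence $V$ is convex and Lipschitz, and $V(0)=0$. By (5.7), $V(P(n))=E(n)$ and $W(n)\in\partial V(P(n))$.

The sequences $x_n=X(n+n_0)$ and $p_n=P(n+n_0)$ have the required properties. The limit (5.2) follows from $X(t)-P(t)=-\alpha^{-1}X'(t)+O(t^{k-2})$ and $|X'(t)|=q|\lambda|t^{k-1}$. ∎

**Theorem 5.1** *Let $\mathcal H$ be infinite-dimensional, and consider any of Cases I, II and III, with its constant $\kappa$. In Cases I and II the kernels may depend on $n$. Let $\alpha,\rho>0$ and $\kappa<\gamma<1$. Then there are a Lipschitz convex function $V$ with minimizer $x^*$, and an exact run of Algorithm 3.1 in that case with $\alpha_n\equiv\alpha$ and $\rho_n\equiv\rho$, such that*

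$$V(p_n)-V^*\asymp n^{-\gamma},\qquad\|x_n-x^*\|\asymp\|p_n-x^*\|\asymp n^{(1-\gamma)/2}.\tag{5.8}$$

*Consequently, neither the decay exponent $\kappa$ nor the growth exponent $(1-\kappa)/2$ in Theorems 4.1 and 4.2 can be improved.*

*Proof* Choose $K>0$ with $\kappa<1/(1+2K)<\gamma$. Let $\mu$ be the centered Gaussian measure of variance $L=K(1+K)$, and let $B=-\bar\lambda/\lambda$. Then

$$\psi(t)=\frac d{dt}e^{Kt-Lt^2/2}=K\bigl(1-(1+K)t\bigr)e^{Kt-Lt^2/2}\le Ke^{-t}.$$

Thus Lemma 5.1 applies. Since $|B|=1$, we have $\|Bv_n\|=\|v_n\|$. The limit in (5.2) equals

$$\frac{L-K^2}{L+K^2}=\frac1{1+2K}>\kappa.$$

After finitely many terms are discarded, $u_n=\sigma Bv_n$ therefore satisfies $(v_n,u_n)\in S(\kappa,\sigma)$ and $\|u_n\|=\sigma\|v_n\|$. Multiplying $V$ by $\sigma/\rho$ gives (3.1). By the converse part of Lemma 2.2, each step is of the prescribed type.

Finally, $\mathcal H_\mu$ is separable, so we may identify it with a closed subspace of $\mathcal H$. Extend $V$ by composition with the orthogonal projection onto this subspace. ∎

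The next theorem concerns a single linear kernel, exactly as in (1.2).

**Theorem 5.2** *Let $\mathcal H$ be infinite-dimensional and $0<r<s$. There is a linear $(r,s)$-kernel $A$ with the following property. For all $\alpha,\rho>0$ and*

$$\frac{\sqrt2\,r}{\sqrt{r^2+s^2}}<\gamma<1,$$

*there are a Lipschitz convex function $V$ with minimizer $x^*$, and an initial point, such that*

$$p_n=(A+\rho\,\partial V)^{-1}(Ax_n),\qquad x_{n+1}=(1-\alpha)x_n+\alpha p_n$$

*satisfy (5.8). In particular, the iterates are unbounded and the rate $O(1/n)$ fails.*

*Proof* Put $\kappa=r/s=\cos\varphi$, with $0<\varphi<\pi/2$, and $T=\tan\varphi$. Let $\mu$ be the exponential distribution on $(0,\infty)$ with mean $\omega_0=T/4$. Take the constant function $B=e^{i\varphi}$. Then $A=sB$ is a linear $(r,s)$-kernel on $\mathcal H_\mu$.

Define $K>0$ by $K(1+K)=T^2/8$. Then

$$\frac1{1+2K}=\frac1{\sqrt{1+T^2/2}}=\frac{\sqrt2\,r}{\sqrt{r^2+s^2}}.$$

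Write $y=\omega_0t$. From $\int e^{i\omega t}\,d\mu=(1-iy)^{-1}$ and its derivative in $t$, we obtain

$$\psi(t)=\kappa e^{Kt}\,\frac{\omega_0\bigl(T(1-y^2)-2y\bigr)-K(1+Ty)(1+y^2)}{(1+y^2)^2}.$$

Since $\omega_0T=4\omega_0^2=2K(1+K)$, this becomes

$$\psi(t)=\kappa K(1+2K)\,e^{Kt}\,\frac{U(t)}{(1+y^2)^2},$$

where

$$U(t)=1-(1+K)t\Bigl(1+\frac{2K}{1+2K}y^2\Bigr)-\frac{3+2K}{1+2K}y^2.$$

For $t\ge0$ we have $U(t)\le1-(1+K)t$. For $t<0$ we have $U(t)\le(1-(1+K)t)(1+y^2)$. In both cases,

$$\frac{U(t)}{(1+y^2)^2}\le e^{-(1+K)t}.$$

Hence (5.1) holds. Apply Lemma 5.1 and multiply $V$ by $s/\rho$. Then $Ax_n-Ap_n\in\rho\,\partial V(p_n)$, so $p_n$ is the stated resolvent point by Lemma 2.1. Pass to $\mathcal H$ as in Theorem 5.1, with $A=sI$ on the orthogonal complement. ∎

**Remark 5.1** These examples also limit estimates in finite dimensions. The vectors $x_n$, $p_n$ and $u_n$ with $n\le N$ lie in a finite-dimensional complex subspace of $\mathcal H_\mu$, which is invariant under the kernels used in those steps. Restricting $V$ to it preserves these steps and the initial data, and does not increase the Lipschitz constant. The excluded rates therefore cannot hold in $\mathbb R^d$ with a constant depending only on the parameters, $\|x_0-x^*\|$, $V(x_0)-V^*$ and a Lipschitz bound for $V$.

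**Remark 5.2** For the fixed-kernel algorithm of [1, 2], applied to convex minimization in infinite dimensions with $0<\alpha<1+r/s$, the worst-case exponent over all $(r,s)$-kernels lies in

$$\Bigl[\frac rs,\ \frac{\sqrt2\,r}{\sqrt{r^2+s^2}}\Bigr].$$

Its exact value remains open. We claim no upper bound for $\alpha\ge1+\kappa$, for general $\eta$, or for operators $M$ that are not convex subdifferentials.
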